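# On the Parity of the Epoch: SGD Without Replacement at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether it matters to SGD without replacement that an epoch has an even or an odd number $k$ of mini-batches. At the edge of stability it does. We fix the learning rate $\eta$ and consider a smooth loss, in any dimension, with a valley along which the sharpness grows at a slow rate $\gamma$.

With a single shuffle and even $k$, the sharpness stays below $2/\eta$ for batch sizes up to about $\gamma^{-2}$. With a new shuffle in every epoch, the threshold is $\gamma^{-3/2}$. With a single shuffle and odd $k$, the sharpness crosses $2/\eta$ once the batch size is well above $\gamma^{-1}$. These results follow from one deterministic criterion, valid for every data order, on the alternating sum of the mini-batch gradients.

For even $k$ we also compute the distance to the edge. To leading order it depends on which half of the data is seen at even steps, and not on the batch size.

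## 1. Introduction

### 1.1 The Question and Its Background

SGD without replacement cuts a dataset $D$ of size $n=kb$ into $k$ batches of size $b$ and uses each batch once per epoch:
$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t,B_t).$$
Under full-batch gradient descent (GD), the top eigenvalue of the Hessian, called the sharpness, typically rises to $2/\eta$ and then oscillates around this value. This is the *edge of stability*. Under SGD the sharpness tends to settle lower (Cohen et al., 2021).

Beneventano (2023) computes the expected effect of one epoch of SGD without replacement when $\eta\nabla^2L$ is of order one. This expectation is the same whether the data are reshuffled in every epoch or shuffled only once. That paper proposes that the effect creates a *breaking point*, at which SGD leaves the path that takes GD to the edge. The approximation behind the proposal contains the factor $1+(-\eta\lambda)^k$, where $\lambda$ is a Hessian eigenvalue. For $\eta\lambda>1$ the sign of this factor depends on the parity of $k$, which suggests a question not raised there.

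> *Can it matter whether an epoch has ten batches or eleven?*

### 1.2 Informal Overview of the Results

**Theorem 1 (Informal version of Theorem 7).** *Suppose the sharpness grows by an amount of order $\gamma\ll1$ per step, and the gradient noise has a component along the top eigenvector. For fixed $k$ and large batch size $b$:*

| Order | Stays below $2/\eta$ if | Crosses $2/\eta$ if |
|---|---|---|
| Shuffle once, $k$ even | $b\ll\gamma^{-2}$ | $b\gg\gamma^{-2}$ |
| Random reshuffling, any $k$ | $b\ll\gamma^{-3/2}$ | $b\gg\gamma^{-3/2}$ |
| Shuffle once, $k$ odd | no general guarantee | $b\gg\gamma^{-1}$ |

*For odd $k$ and $b\ll\gamma^{-1}$ both outcomes occur, depending on the landscape.*

Take a dataset with $\gamma^{-1}\ll n\ll\gamma^{-2}$ and shuffle it once. If it is cut into ten batches, SGD stays below the edge. If it is cut into eleven smaller and noisier batches, SGD crosses the edge, as GD does.

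The cause is a resonance. Near the edge, the displacement along the top eigenvector changes sign at every step. When $k$ is even, a batch always returns in the same phase of this oscillation, so its contributions accumulate. When $k$ is odd, it returns in the opposite phase, and each epoch undoes the previous one. Under reshuffling the contributions form a random walk. The oscillation built up in this way is what lowers the sharpness.

### 1.3 The Size of the Gap

For even $k$ and $\gamma^{-1}\ll b\ll\gamma^{-2}$, we show that the sharpness settles at
$$\frac2\eta-|\chi|\sqrt{\frac{\beta}{2\alpha\gamma}} .$$
Here $\alpha$ and $\beta$ describe the landscape. The number $\chi$ is the gradient noise, along the top eigenvector, of the half of the data seen at even steps. It has size $n^{-1/2}$ whatever the batch size, so this gap does not follow the usual scaling with $\eta/b$.

### 1.4 Outline

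§2 reviews earlier work. §3 gives the setting and the criterion for general orders. §4 applies it to a fixed order and §5 to random shuffles. §6 describes the mechanism and §7 the limitations. The longer proofs are in the appendices.

## 2. The Problem

### 2.1 The Algorithms

An *order* is any sequence of batches that partition $D$ within each epoch. It may be chosen adaptively. *Random reshuffling* (RR) draws a new uniform ordered partition in each epoch. *Shuffle once* (SO) repeats one ordered partition. A *flip-flop* order (Rajput et al., 2022) runs every second epoch through the batches of the preceding epoch in reverse.

### 2.2 Previous Work and Challenges

**Self-stabilization.** Damian et al. (2023) showed that oscillation along the top eigenvector lowers the sharpness through the third derivative of the loss. Our reduced equations are a forced version of theirs, and the coefficients $\alpha,\beta$ come from that work. The resulting slow motion is described by the central flow of Cohen et al. (2025). Lyu et al. (2022) analyze the edge of stability of GD for normalized networks with weight decay. We work in a sharp valley, the regime in which Berthier (2026) derives the central flow perturbatively. These analyses concern full batches.

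**Independent batches.** The closest work is Liao et al. (2026). In our notation, they obtain the mean gap $\eta\beta\sigma^2/(4\alpha\gamma b)$ for independent batches, where $\sigma^2$ is the variance of the per-example gradients along the top eigenvector. Their formula assumes stationarity, frozen coefficients and a decorrelation property. Their coupling theorem covers $O(\gamma^{-1/2})$ steps and noise variance $O(\gamma^{3/2})$, so the scale of our RR threshold already appears there. We treat dependent batches over order $\gamma^{-1}$ steps, without those three assumptions. Earlier, Damian et al. (2021) found that label noise creates a logarithmic barrier at $2/\eta$. Andreyev and Beneventano (2024) observed that a batch version of the sharpness saturates at $2/\eta$.

**Dependent batches.** Smith et al. (2021) and Beneventano (2023) study the expectation of one epoch. Kühn and Rosenow (2023) study the anticorrelation of reshuffled noise and its effect in flat directions. The forcing studied here has mean zero over the shuffle and builds up over many epochs, so a one-epoch expectation does not detect it.

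**Forced period doubling.** It is classical that a system close to a period-doubling bifurcation amplifies a resonant signal, and that such a signal can suppress the bifurcation (Wiesenfeld and McNamara, 1985; Bryant and Wiesenfeld, 1986). In SGD the data order supplies the signal, and the bifurcation parameter responds to the oscillation. We know of no earlier result on the role of the parity of $k$.

## 3. When SGD Without Replacement Crosses the Edge

### 3.1 Notations and Setting

Fix $\eta>0$ and $k\ge2$. The loss on an example $z$ is $L(\theta,z)=f(\theta,z)+\gamma G(\theta)$, with $\theta\in\mathbb R^d$ and $\gamma>0$. Losses on sets are averages. The full loss is
$$L=F+\gamma G,\qquad F=f(\cdot,D).$$
We write $\lambda_{\max}(t)$ for the top eigenvalue of $\nabla^2L(\theta_t)$.

**The valley.** We assume the following throughout.

- $F$ and $G$ are smooth, and $\Gamma$ is a smooth submanifold of critical points of $F$ with $\ker\nabla^2F(p)=T_p\Gamma$.
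- On a compact set $\mathcal K\subset\Gamma$, possibly a single point, the spectrum of $\nabla^2F$ lies in $[0,2/\eta]$ and $2/\eta$ is a simple eigenvalue.
- For $p\in\Gamma$ near $\mathcal K$, the top eigenvalue $\lambda(p)$ has a smoothly chosen unit eigenvector $u(p)$.
- Descending $G$ increases the sharpness. That is, $\alpha>0$ on $\mathcal K$, where
$$\delta=\frac2\eta-\lambda,\qquad \alpha=-\langle\nabla_\Gamma G,\nabla_\Gamma\lambda\rangle,\qquad\beta=|\nabla_\Gamma\lambda|^2 .$$

The last condition is automatic for a scale-invariant $F$ with weight decay $G=|\theta|^2/2$. In that case $\lambda$ is homogeneous of degree $-2$, so $\alpha=2\lambda$.

**The run.** Let $\mathcal U$ be the open $r$-neighborhood of $\mathcal K$, for a sufficiently small fixed $r$. Let $\pi$ be the nearest-point projection onto $\Gamma$. We start at $\theta_0\in\Gamma\cap\mathcal U$ with $\delta(\theta_0)>0$.

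The *constrained flow* $P$ starts at $\theta_0$ and solves $\dot P=-\nabla_\Gamma G$ until the time $T_0$ at which $\delta(P)=0$. Afterwards it moves along the edge:
$$\dot P=-\nabla_\Gamma G-\tfrac\alpha\beta\nabla_\Gamma\lambda .$$
We assume that $P([0,T])\subset\mathcal U$ for a fixed $T>T_0$. Such a $T$ exists whenever $\theta_0$ is close enough to $\mathcal K$.

*Round* $m$ consists of the two epochs $2km\le t<2k(m+1)$. Put $h=2k\eta$. The run ends at
$$N=\min\{m:\ h\gamma m\ge T\ \text{ or }\ \theta_{2km}\notin\mathcal U\}.$$
We say that the run

- **crosses the edge** if $\lambda_{\max}(t)\ge2/\eta+\sqrt\gamma/2$ for some $t<2kN$;
- **keeps a gap** $\Delta$ if $\lambda_{\max}(t)\le2/\eta-\Delta$ for all $t<2kN$.

**The noise.** Let $\ell_t=L(\cdot,B_t)-L$. These functions sum to zero over each epoch. Fix a bounded smooth neighborhood $\Omega$ of $\mathcal K$, and let $\nu$ be an upper bound for $\|\ell_t\|_{C^2(\Omega)}$ during the run. For random batches, $\nu$ is about $b^{-1/2}$. Put
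$$\omega=\gamma+\nu,\qquad\epsilon=\sqrt{\gamma+\nu^2}.$$
We always take $\omega$ below a small constant, so in particular $\omega\le2\epsilon$. Constants may depend on all the fixed objects above, but not on $\gamma$, $\nu$ or the order. The letters $K$ and $c$ denote such constants and may change from line to line.

### 3.2 A Criterion for Every Order

Let $q_m=\pi(\theta_{2km})$. Define the **parity walk** $W$ by
$$\kappa_m=\sum_{t\in\text{round }m}(-1)^t\big\langle u(q_m),\nabla\ell_t(q_m)\big\rangle,\qquad W_m=\kappa_0+\dots+\kappa_{m-1}.$$
For an integer $\tau\ge1$, we measure its size at scale $\tau$ in two ways.

- $R(\tau)$ is the maximum of $|W_m-W_{m'}|$ over $m,m'\le N$ with $|m-m'|\le\tau$.
- $V(\tau)$ is the smallest empirical standard deviation of $W$ over the windows $I_j=\{j\tau,\dots,(j+1)\tau-1\}$ with $(j+1)\tau\le N$. It is $+\infty$ if there is no such window.

**Theorem 2.** *There are constants $c_0,C_0>0$ such that the following hold for every order.*

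1. *If $\nu\le c_0\sqrt\gamma$ and $R(\lceil\gamma^{-1/2}\rceil)\le c_0\sqrt\gamma$, then the run crosses the edge.*
2. *If an integer $\tau\ge1/\delta(\theta_0)$ satisfies $V(\tau)\ge C_0\epsilon$ and $R(\tau)+\epsilon\le c_0/\tau$, then the run keeps a gap $1/(8\tau)$. Its iterates stay within $K(R(\tau)+\omega)$ of $\Gamma$.*

> For small noise, the test is whether the parity walk moves by much more or much less than $\sqrt\gamma$ in $\gamma^{-1/2}$ rounds.

The upper bound on $R(\tau)$ in part 2 prevents the forced oscillation from becoming larger than the gap. The proof is in Appendix B.

## 4. Even and Odd Epochs

### 4.1 The Breaking Point

For SO with even $k$, put
$$\chi(p)=\frac1k\sum_{t=0}^{k-1}(-1)^t\langle u(p),\nabla\ell_t(p)\rangle=\langle u(p),\nabla f(p,D_{\rm even})\rangle,$$
where $D_{\rm even}=B_0\cup B_2\cup\dots\cup B_{k-2}$. The second equality uses $\sum_{t<k}\ell_t=0$ and $\nabla F(p)=0$. The function $\chi$ is $K\nu$-Lipschitz. For $s>0$, call the order *$s$-resonant* if $\chi\ge s\nu$ on $\pi(\mathcal U)$, after replacing $u$ by $-u$ if necessary.

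**Corollary 3.**

1. *Every order with $\nu\le c\gamma$ crosses the edge.*
2. *SO with odd $k$, and flip-flop with any $k$, cross the edge if $\nu\le c\sqrt\gamma$.*
3. *An $s$-resonant SO order with even $k$ keeps a gap $c_s\min\{1,\nu/\sqrt\gamma\}$ if $C_s\gamma\le\nu\le c_s$. Here $c_s,C_s>0$ also depend on $s$.*

*Proof.* We always have $R(\tau)\le2k\nu\tau$, which gives part 1.

In part 2, each batch occurs twice in a round, at positions $t$ and $t+k$, or at $t$ and $2k-1-t$. These have opposite parities, so $W\equiv0$.

In part 3, $\kappa_m=2k\chi(q_m)\ge2ks\nu$. Hence, for $\tau\ge2$,
$$V(\tau)\ge2ks\nu\sqrt{(\tau^2-1)/12}\ge ks\nu\tau/2 .$$
Take $\tau=\lceil A_0\epsilon/\nu\rceil$ with $A_0=\max\{2,\,2C_0/(ks),\,1/\delta(\theta_0)\}$. Then $V(\tau)\ge C_0\epsilon$ and $R(\tau)=O(\epsilon)$. Also $\tau(R(\tau)+\epsilon)=O(\gamma/\nu+\nu)$, which is at most $c_0$ for suitable $c_s,C_s$. Apply Theorem 2(2). ∎

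Parts 1 and 3 show that, up to a constant, no order stays below the edge with less noise than a fixed order with even $k$. When $\nu$ is a small fixed multiple of $\sqrt\gamma$, an odd epoch crosses the edge while an even one keeps a gap that does not vanish as $\gamma\to0$.

### 4.2 The Trajectory and the Gap

With small noise, a run covered by Theorem 2(2) does not end early by leaving $\mathcal U$.

**Proposition 4.** *Consider runs satisfying the hypotheses of Theorem 2(2), with $\gamma\to0$, $\nu=o(\sqrt\gamma)$ and $\tau\to\infty$. Eventually they last until time $T$, and $\theta_t-P(\eta\gamma t)\to0$ uniformly for $\eta\gamma t\le T$.*

**Theorem 5.** *Consider $s$-resonant SO orders with even $k$ and fixed $s$. Let $\gamma\to0$ with $\nu/\gamma\to\infty$ and $\nu/\sqrt\gamma\to0$. Uniformly for $\eta\gamma t$ in compact subsets of $(T_0,T]$,*
$$\frac2\eta-\lambda_{\max}(t)=(1+o(1))\,|\chi|\sqrt{\frac{\beta}{2\alpha\gamma}},$$
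*where $\chi,\alpha,\beta$ are evaluated at $P(\eta\gamma t)$.*

This holds at every step, with no averaging over time or over shuffles. Both results are proved in Appendix C.

### 4.3 Odd Epochs With More Noise

The simplest example has $\theta=(x,y)$, $F=\frac12yx^2$, $G=-y$ and $\ell_t=\zeta_tx$. Then $\alpha=\beta=1$, and SGD reads
$$x(t+1)=(1-\eta y(t))\,x(t)-\eta\zeta_t,\qquad y(t+1)=y(t)+\eta\gamma-\tfrac\eta2x(t)^2.\tag{1}$$
For $\zeta_t=(-1)^t\chi$ with $\chi>0$, there is an exact orbit $x(t)=(-1)^t\sqrt{2\gamma}$, $y=2/\eta-\chi/\sqrt{2\gamma}$, as Theorem 5 predicts.

The same example shows that the scale $\sqrt\gamma$ in Corollary 3(2) cannot be enlarged, and a variant shows that part 3 has no analogue for odd $k$.

**Proposition 6.** *Run SO with odd $k$. Let $\bar\zeta=\max_t|\zeta_t|\to0$ with $\bar\zeta^2/\gamma\to\infty$.*

1. *In model (1), the run eventually keeps a gap $\delta(\theta_0)/2$.*
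2. *Introduce a third coordinate $v$. Add $\frac12(3/\eta-y)v^2$ to $F$ and $\Lambda\zeta_tv$ to $\ell_t$. If the constant $\Lambda$ is large enough, the run eventually crosses the edge.*

The proof is in Appendix D.

## 5. Comparison between the Shuffles

We now draw the partitions uniformly at random. Let $\gamma\to0$ and $b=\gamma^{-a+o(1)}$ with $a>0$. The dataset grows while $k$, $F$ and $G$ stay fixed, for instance by repeating a finite set of examples. Assume that the functions $f(\cdot,z)$ are uniformly bounded in $C^3(\Omega)$, and that
$$\sigma^2(p):=\operatorname{Var}_{z\in D}\langle u(p),\nabla f(p,z)\rangle\ge\sigma_0^2>0\quad\text{on }\pi(\mathcal U).$$

**Theorem 7.** *Fix $\varepsilon,\iota>0$. For small $\gamma$, each statement below holds with probability at least $1-\varepsilon$.*

1. *SO with even $k$ crosses the edge if $a>2$. If $a<2$, and the diameter of $\mathcal U$ is small enough in terms of $\varepsilon$, it keeps a gap $c_\varepsilon\min\{1,(b\gamma)^{-1/2}\}$.*
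2. *RR crosses the edge if $a>3/2$. If $a<3/2$, it keeps a gap $\gamma^\iota\min\{1,(b\gamma)^{-1}\}$.*
3. *SO with odd $k$ crosses the edge if $a>1$.*

*When $a>1$, the runs that keep a gap in parts 1 and 2 last until time $T$.*

The proof is in Appendix E. It also shows that, at a fixed point of $\Gamma$, $\sqrt n\,\chi/\sigma$ converges to a standard normal variable $Z$. The gap in Theorem 5 is thus approximately
$$|Z|\,\sigma\sqrt{\frac{\beta}{2\alpha\gamma n}} .$$
It depends on the random seed at leading order. Its order of magnitude is the square root of the gap that Liao et al. (2026) find for independent batches.

## 6. The Nature of the Effect

### 6.1 A Forced Oscillator

All the results rest on a reduction to one oscillating coordinate and a slow point of $\Gamma$. It is proved in Appendix A.

**Lemma 8.** *There are smooth maps $X$ and $Y$ near $\mathcal K$, with values in $\mathbb R$ and $\Gamma$ respectively, with the following property. Put*
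$$x_m=X(\theta_{2km}),\quad p_m=Y(\theta_{2km}),\quad\delta_m=\delta(p_m),\quad E_m=|x_m|^3+\omega|x_m|+\omega^2 .$$
*Then $x_0=0$ and $p_0=\theta_0$. For $m<N$,*
$$x_{m+1}=(1-\eta\delta_m)^{2k}x_m+\eta\kappa_m+O(E_m+\omega|\delta_m|),\tag{2}$$
$$p_{m+1}=p_m-h\big(\gamma\nabla_\Gamma G+\tfrac12x_m^2\nabla_\Gamma\lambda\big)(p_m)+O(E_m+|\delta_m|x_m^2),\tag{3}$$
$$\delta_{m+1}=\delta_m+h\big(\tfrac12\beta(p_m)x_m^2-\gamma\alpha(p_m)\big)+O(E_m+|\delta_m|x_m^2).\tag{4}$$
*Moreover, for $2km\le t\le2k(m+1)$,*
$$|\theta_t-p_m|+\big|\lambda_{\max}(t)-2/\eta+\delta_m\big|=O(|x_m|+\omega).\tag{5}$$
*The constants do not depend on the small radius $r$.*

The exponents can be guessed from these equations. By (4), sharpening stops when $|x|$ is of order $\sqrt\gamma$. During the approach to the edge, (2) sums the forcing over about $\gamma^{-1/2}$ rounds. This sum has size $\nu\gamma^{-1/2}$ for even SO and $\nu\gamma^{-1/4}$ for RR. For odd SO only a response of size $\nu$ remains. Comparing each with $\sqrt\gamma$ gives the thresholds $\nu=\gamma$, $\gamma^{3/4}$ and $\gamma^{1/2}$.

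### 6.2 Relation to the Expected Regularizer

The factor that prompted our question is not the cause of the effect. Up to normalization, the weight in the regularizer of Beneventano (2023) is
$$\sum_{l=2}^k\binom kl\sum_{i+j=l-2}(-\eta\lambda_1)^i(-\eta\lambda_2)^j=\sum_{i+j\le k-2}(1-\eta\lambda_1)^i(1-\eta\lambda_2)^j .$$
Both sides equal the second divided difference of $x\mapsto x^k$ at $1$, $1-\eta\lambda_1$ and $1-\eta\lambda_2$. For $\lambda_1,\lambda_2\in[0,2/\eta]$ the right side is at most $\binom k2$ in modulus. The growing term $(-\eta\lambda)^k$ therefore comes from the approximation of this sum.

The expected regularizer is of second order in the noise and stays bounded at the edge. The forcing $\kappa_m$ is of first order. For even $k$ it drives $x$ toward $\chi/\delta$, and the resulting force on the sharpness grows like $\chi^2/\delta^2$.

## 7. Conclusions and Limitations

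RR and SO have the same distribution over one epoch, but they reach the edge of stability at polynomially different batch sizes. The parity of $k$ decides on which side of RR a fixed order lies. Reversing every second epoch cancels the forcing for every $k$.

The analysis has several limits.

- The constants depend on $k$. We expect parity to become irrelevant when an epoch is much longer than the relaxation time $1/(\eta\delta)$ of the top direction.
- The results are local and require a simple top eigenvalue.
- For even $k$ we exclude zeros of $\chi$, where the resonance disappears.
- We do not describe a run after it crosses the edge, we do not treat momentum, and we report no experiments.

## Appendix A. Proof of Lemma 8

Let $\mathcal T(\theta)=\theta-\eta\nabla F(\theta)$. This map is Lipschitz near $\mathcal K$ and fixes $\Gamma$ pointwise. Hence all iterates with $t\le2kN$ lie within $K(r+\omega)$ of $\mathcal K$, where the local constructions below apply.

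### A.1 (Step 1) Coordinates for GD

We use the standard normal-form method of removing nonresonant quadratic terms. Write $\theta=q+w$ with $q=\pi(\theta)$, and put $\xi=\langle u(q),w\rangle$. Let $A=I-\eta\nabla^2F(q)$ act on the normal space at $q$. Its eigenvalue along $u$ is $\mu=-1+\eta\delta(q)$. Its other eigenvalues have modulus at most a constant $\varrho<1$. Let $\Pi_q$ be the orthogonal projection onto $T_q\Gamma$.

Taylor's formula gives $\mathcal T\theta=q+Aw-\frac\eta2\nabla^3F(q)[w,w]+O(|w|^3)$. We have $\pi(q+Aw)=q$ and $D\pi(q+Aw)=\Pi_q+O(|w|)$. The coordinates of $\mathcal T\theta$ are therefore
$$q^+=q-\tfrac\eta2\Pi_q\nabla^3F(q)[w,w]+O(|w|^3),\qquad w^+=Aw+O(|w|^2),$$
$$\xi^+=\mu\xi+Q_q(w)+O(|w|^3),$$
for a quadratic form $Q_q$ that is smooth in $q$. Differentiating the simple eigenvalue gives $\Pi_q\nabla^3F(q)[u,u]=\nabla_\Gamma\lambda(q)$.

Consider the operator $\mathcal A\phi=\phi\circ A$ on quadratic forms. Its eigenvalues are the products of two eigenvalues of $A$. For $q\in\mathcal K$, it has eigenvalue $1$ on $\xi^2$, and eigenvalues in $(-1,1)$ on the invariant subspace of forms vanishing at $u$. So, near $\mathcal K$, the operator $\mu-\mathcal A$ is invertible, and $\mathcal A-1$ is invertible on that subspace. We can solve, smoothly in $q$,
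$$(\mu-\mathcal A)\phi_q=Q_q,\qquad(\mathcal A-1)\psi_q=\tfrac\eta2\big(\Pi_q\nabla^3F(q)[w,w]-\xi^2\nabla_\Gamma\lambda(q)\big),$$
with $\psi_q$ taking values in $T_q\Gamma$. Define
$$X=\xi+\phi_q(w),\qquad Y=\pi\big(q+\psi_q(w)\big)=q+\psi_q(w)+O(|w|^4).$$
Substitution gives
$$X\circ\mathcal T=\mu(Y)X+O(|w|^3),\qquad Y\circ\mathcal T=Y-\tfrac\eta2X^2\nabla_\Gamma\lambda(Y)+O(|w|^3).$$
On $\Gamma$ we have $X=0$, $Y=\mathrm{id}$, $DX=u^\top$ and $DY=\Pi$.

### A.2 (Step 2) One Step of SGD

We have $\theta_{t+1}=\mathcal T\theta_t-\eta g_t(\theta_t)$, where $g_t=\gamma\nabla G+\nabla\ell_t$ has $C^1$ norm $O(\omega)$. Using the subscript $t$ for values at $\theta_t$, we get
$$\begin{aligned}X_{t+1}&=\mu(Y_t)X_t-\eta\langle u,g_t\rangle(Y_t)+O(|w_t|^3+\omega|w_t|+\omega^2),\\ Y_{t+1}&=Y_t-\tfrac\eta2X_t^2\nabla_\Gamma\lambda(Y_t)-\eta(\Pi g_t)(Y_t)+O(|w_t|^3+\omega|w_t|+\omega^2).\end{aligned}\tag{6}$$

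Next we control the stable component $w^s=w-\xi u$. For some constant $K_1$,
$$|w^s_{t+1}|\le\varrho|w^s_t|+K_1(|w_t|^2+\omega),\qquad|\xi_{t+1}|\ge\tfrac{1+\varrho}2|\xi_t|-K_1(|w_t|^2+\omega).$$
Put $K_2=4K_1/(1-\varrho)$. We claim that $|w_t^s|\le|\xi_t|+K_2\omega$. This holds at $t=0$. If it holds at $t$, then $|w_t|\le2|\xi_t|+K_2\omega$. For small $r$ and $\omega$ we also have $2K_1|w_t|\le(1-\varrho)/4$. Therefore
$$|w^s_{t+1}|-|\xi_{t+1}|\le-\tfrac{1-\varrho}2|\xi_t|+\varrho K_2\omega+\tfrac{1-\varrho}4\big(2|\xi_t|+K_2\omega\big)+2K_1\omega\le K_2\omega .$$
This proves the claim. Since $X=\xi+O(|w|^2)$, it follows that $|w_t|=O(|X_t|+\omega)$.

### A.3 (Step 3) One Round

A round has a fixed number of steps. So, during round $m$,
$$|w_t|=O(|x_m|+\omega),\qquad|Y_t-p_m|=O(x_m^2+\omega).$$
These bounds and Weyl's inequality give (5). They also let us evaluate every coefficient in (6) at $p_m$, with total error $O(E_m)$.

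Iterating the first line of (6), with $\mu=\mu(p_m)$, gives
$$x_{m+1}=\mu^{2k}x_m-\eta\sum_{j=0}^{2k-1}\mu^{2k-1-j}\langle u,g_{2km+j}\rangle(p_m)+O(E_m).$$
Here $-\mu^{2k-1-j}=(-1)^j+O(|\delta_m|)$. The term $\gamma\nabla G$ cancels in the alternating sum. Replacing $p_m$ by $q_m$ in that sum costs $O(\nu|w_{2km}|^2)=O(E_m)$. This proves (2).

The same iteration shows that $X_t^2=x_m^2+O(E_m+|\delta_m|x_m^2)$ throughout the round. Summing the second line of (6) and using $\sum\ell_t=0$ gives (3). Finally, Taylor's formula for $\delta$ gives (4), because $|p_{m+1}-p_m|^2=O(E_m)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Size of the Oscillation

**Lemma 9.** *For each $J\ge0$ there is $K_J\ge1$ with the following property. Let $M\le N$, and suppose that $\bar R:=R(\tau)+\omega\le K_J^{-3}/\tau$. Suppose also that $\delta_m\ge-1/\tau$ for all $m<M$, and that $\delta_m<1/(4\tau)$ for at most $J\tau$ of these $m$. Then $|x_m|\le K_J\bar R$ for all $m\le M$.*

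*Proof.* We use only (2), $x_0=0$ and $|\eta\delta_m|\le1$. Put
$$\bar x_m=\eta\sum_{i<m}(1-1/\tau)^{m-1-i}\kappa_i .$$
Cut the sum into blocks of $\tau$ terms, starting from the most recent term. By summation by parts, block $j\ge0$ contributes at most $\eta e^{-j}R(\tau)$. So $|\bar x_m|\le2\eta\bar R$.

Suppose inductively that $|x_i|\le K_J\bar R$ for all $i\le m$. For these $i$ we have $E_i\le3K_J^3\bar R^2\le3\bar R/\tau$. By (2), the difference $v_i=x_i-\bar x_i$ satisfies
$$|v_{i+1}|\le(1-\eta\delta_i)^{2k}|v_i|+K_3\bar R\,\big(|\delta_i|+1/\tau\big),$$
with $K_3$ independent of $K_J$. Put $\hat v_i=\max\{|v_i|,\,5K_3\bar R/\eta\}$. There are two cases.

- If $\delta_i\ge1/(4\tau)$, then $|v_{i+1}|\le(1-\eta\delta_i)|v_i|+5K_3\bar R\delta_i$. Hence $\hat v_{i+1}\le\hat v_i$.
- Otherwise $|\delta_i|\le1/\tau$, and $\hat v_{i+1}\le(1+K_4/\tau)\hat v_i$, with $K_4$ independent of $K_J$.

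Since $v_0=0$, we obtain $|v_{m+1}|\le5K_3e^{K_4J}\bar R/\eta$. The induction closes with $K_J=1+2\eta+5K_3e^{K_4J}/\eta$. ∎

### B.2 Crossing the Edge

Let $\tau=\lceil\gamma^{-1/2}\rceil$, and let $\alpha_0>0$ be a lower bound for $\alpha$ near $\mathcal K$. Fix a small constant $\varsigma>0$. We then take $c_0$ and $\gamma$ small in terms of $\varsigma$, so that in particular $\omega\le\varsigma\sqrt\gamma$. Let $M$ be the first $m$ for which
$$m=N,\qquad\text{or}\qquad|x_m|>\varsigma\sqrt\gamma,\qquad\text{or}\qquad\delta_m\le-1/\tau .$$
For $m<M$, equations (3) and (4) give
$$p_{m+1}=p_m-h\gamma\nabla_\Gamma G(p_m)+O(\varsigma^2\gamma),\qquad\delta_{m+1}\le\delta_m-h\gamma\alpha_0/2.\tag{7}$$

*The first alternative does not occur.* The unconstrained flow of $-\nabla_\Gamma G$ from $\theta_0$ stays in $\mathcal U$ up to some time $T_1\in(T_0,T)$, at which $\delta<0$. By Grönwall's inequality, $p_m$ stays within $O(\varsigma^2+\gamma)$ of this flow while $m\le M$ and $h\gamma m\le T_1$. For small $\varsigma$ and $\gamma$, this forces $h\gamma M\le T_1$. By (5) it also gives $\theta_{2kM}\in\mathcal U$. Hence $M<N$.

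*The second alternative does not occur.* By (7) and $1/(\tau\gamma)\le\tau$, at most $J\tau$ indices $m<M$ have $\delta_m<1/(4\tau)$, where $J=1+3/(h\alpha_0)$. Since $\bar R\le(2c_0+\sqrt\gamma)\sqrt\gamma$, Lemma 9 applies and gives $|x_M|\le K_J\bar R\le\varsigma\sqrt\gamma$.

Thus $\delta_M\le-1/\tau$. By (5),
$$\lambda_{\max}(2kM)\ge2/\eta+1/\tau-K\varsigma\sqrt\gamma\ge2/\eta+\sqrt\gamma/2 .$$
This proves part 1.

### B.3 Keeping a Gap

For $m<N$, both $|x_m|$ and $|\delta_m|$ are $O(r)$. Also $\beta$ is bounded below, since $\alpha>0$. For small $r$, equation (4) and Young's inequality give constants $c_1,K_5>0$ with
$$\delta_{m+1}-\delta_m\ge c_1x_m^2-K_5\epsilon^2.\tag{8}$$
Since $\epsilon\le c_0/\tau$, the gap falls by at most $K_5\epsilon^2\tau\le1/(8\tau)$ over any $\tau$ or fewer rounds, provided $c_0$ is small.

**Claim.** *If $(j+1)\tau\le N$ and $0\le\delta_{j\tau}\le1/(2\tau)$, then $\delta_{(j+1)\tau}\ge\delta_{j\tau}$.*

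Suppose not. Applying the bound on the fall before and after time $m$ shows that $|\delta_m|\le1/\tau$ for all $m\in I_j$. Summing (8) over $I_j$ and using the Cauchy–Schwarz inequality gives
$$\sum_{I_j}x_m^2\le K\epsilon^2\tau,\qquad\sum_{I_j}|x_m|\le K\epsilon\tau,\qquad\sum_{I_j}E_m\le K\epsilon^2\tau\le K\epsilon .$$
Now sum (2). For every $m\in I_j$,
$$\eta(W_m-W_{j\tau})=x_m-x_{j\tau}+O\Big(\sum_{i\in I_j}\Big[\frac{|x_i|+\omega}\tau+E_i\Big]\Big)=x_m-x_{j\tau}+O(\epsilon).$$
The root mean square of $x_m$ on $I_j$ is $O(\epsilon)$. So the standard deviation of $W$ on $I_j$ is at most $K\epsilon$. For large $C_0$ this contradicts $V(\tau)\ge C_0\epsilon$, and the claim follows.

We have $\delta_0\ge1/\tau$. By the claim and induction, $\delta_{j\tau}\ge3/(8\tau)$ whenever $j\tau\le N$. Hence $\delta_m\ge1/(4\tau)$ for all $m\le N$. Lemma 9 with $J=0$ now applies, and we obtain
$$\delta_m\ge\frac1{4\tau},\qquad|x_m|\le K\big(R(\tau)+\omega\big)\le\frac{2Kc_0}\tau\qquad(m\le N).\tag{9}$$
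For small $c_0$, part 2 follows from (5). ∎

## Appendix C. Proofs of Proposition 4 and Theorem 5

All $o(\cdot)$ terms below are uniform in $m$.

### C.1 The Trajectory

By (9), $\delta_m>0$ and $x_m=o(1)$. Since $N\epsilon^2=O(1)$, summing (8) gives $\sum_{m<N}x_m^2=O(1)$. Since $\omega=o(\sqrt\gamma)$, we have $E_m=o(x_m^2+\gamma)$, and therefore $\sum_{m<N}E_m=o(1)$.

Fix $\bar\delta>0$ and consider a stretch of consecutive rounds with $\delta_m\ge\bar\delta$. On it, (2) gives
$$|x_{m+1}|\le(1-\eta\bar\delta/2)|x_m|+K\omega .$$
So the sum of $x_m^2$ over the stretch is $o(1)+O(N\omega^2)=o(1)$. This has two consequences.

- By (3) and Grönwall's inequality, $p_m-P(h\gamma m)=o(1)$ until $\delta(P)$ has fallen to $2\bar\delta$.
- By (4), $\delta_m$ rises by at most $o(1)$ within any such stretch.

A single round also changes $\delta_m$ by $o(1)$. Letting $\bar\delta\to0$ slowly, we find an index $m_0$ with $h\gamma m_0\to T_0$ such that
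$$p_m-P(h\gamma m)=o(1)\quad(m\le m_0),\qquad\delta_m=o(1)\quad(m_0\le m\le N).$$

For $m\ge m_0$, put $\hat p_m=p_m+\delta_m(\nabla_\Gamma\lambda/\beta)(p_m)$. Combining (3) and (4), the leading terms in $x_m^2$ cancel:
$$\hat p_{m+1}-\hat p_m=-h\gamma\Big(\nabla_\Gamma G+\frac\alpha\beta\nabla_\Gamma\lambda\Big)(p_m)+o(x_m^2+\gamma).$$
The errors sum to $o(1)$, and $\hat p_m-p_m=o(1)$. Grönwall's inequality shows that $p_m$ follows $P$ to the end of the run. By (5), so does $\theta_t$. Since $P([0,T])$ is a compact subset of $\mathcal U$, the run does not end before time $T$. ∎

### C.2 The Gap

The proof of Corollary 3 gives $\tau\asymp\sqrt\gamma/\nu\to\infty$ and $R(\tau)=O(\sqrt\gamma)$. So §C.1 applies. By (9) and (3),
$$|x_m|=O(\sqrt\gamma),\qquad\delta_m\ge c\nu/\sqrt\gamma\gg\sqrt\gamma,\qquad|p_{m+1}-p_m|=O(\gamma).$$
Write $\chi_m=\chi(p_m)\asymp\nu$. Since $\chi$ is $K\nu$-Lipschitz, $\eta\kappa_m=h\chi_m(1+o(1))$.

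**The oscillation locks onto the forcing.** Let $m\ge m_0$, so that $\delta_m=o(1)$. The error in (2) is then $o(\nu)$, and
$$x_{m+1}=\big(1-h\delta_m(1+o(1))\big)x_m+h\chi_m(1+o(1)).$$
In one round, $\delta_m/\chi_m$ changes by a factor $1+O(\gamma/\delta_m)=1+o(\delta_m)$. So the ratio $\rho_m=\delta_mx_m/\chi_m$ satisfies
$$|\rho_{m+1}-1|\le(1-h\delta_m/2)\,|\rho_m-1|+o(\delta_m).$$
We have $|\rho_{m_0}|=O(\gamma^{-1/2})$ and $\delta_m\ge\sqrt\gamma$. Therefore $\rho_m=1+o(1)$ for $m\ge m_0+\gamma^{-3/4}$.

**The gap relaxes.** Put $\delta_m^*=\chi_m\sqrt{\beta(p_m)/(2\gamma\alpha(p_m))}\asymp\nu/\sqrt\gamma$. Then $\delta^*_m/\delta_m$ is bounded, and $\delta^*_{m+1}-\delta^*_m=O(\gamma\delta^*_m)=o(\gamma)$. For $m\ge m_0+\gamma^{-3/4}$, equation (4) shows that $e_m=\delta_m-\delta_m^*$ satisfies
$$e_{m+1}-e_m=h\gamma\,\alpha(p_m)\Big((\delta_m^*/\delta_m)^2-1+o(1)\Big).$$
Fix $\varepsilon>0$. Each increment is $O(\gamma)=o(\nu/\sqrt\gamma)$. Whenever $|e_m|>\varepsilon\nu/\sqrt\gamma$, the increment reduces $|e_m|$ by at least $c_\varepsilon\gamma$. Initially $e_m=o(1)$. So after $o(1/\gamma)$ further rounds, $|e_m|\le2\varepsilon\nu/\sqrt\gamma$ for the rest of the run.

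Hence $\delta_m=(1+o(1))\delta_m^*$ on compact subsets of $(T_0,T]$. The error in (5) is $O(\sqrt\gamma)=o(\delta_m^*)$. By Proposition 4, replacing $p_m$ by $P(\eta\gamma t)$ changes $\delta_m^*$ by a factor $1+o(1)$. ∎

## Appendix D. Proof of Proposition 6

**Part 1.** While $0\le y\le2/\eta$, equation (1) gives $\eta|\zeta_t|\le|x(t)|+|x(t+1)|$. Each round contains consecutive times $t,t+1$ with $|\zeta_t|=\bar\zeta$. So the sum of $x(t)^2$ over a round is at least $\eta^2\bar\zeta^2/2$, and the change in $y$ over the round is at most $h\gamma-\eta^3\bar\zeta^2/4<0$.

Thus $y(t)\le y(0)+h\gamma$ throughout the run. The recursion for $x$ is then a uniform contraction, so $|x(t)|=O(\bar\zeta)$. Finally, $\lambda_{\max}(t)\le y(t)+|x(t)|$.

**Part 2.** The equation for $x$ is unchanged, and
$$v(t+1)=(\eta y(t)-2)\,v(t)-\eta\Lambda\zeta_t,\qquad y(t+1)=y(t)+\eta\gamma+\tfrac\eta2\big(v(t)^2-x(t)^2\big).$$
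Put $g=\Lambda^2\bar\zeta^2$. Eventually $\gamma\le g\le\bar\zeta$. All constants below are independent of $\Lambda$.

During the run $|\eta y-2|\le1/2$. Hence $|v(t)|\le2\eta\sqrt g$ and, as in part 1, the sum of $v(t)^2$ over a round is at least $\eta^2g/2$. Put $x_m=x(2km)$ and $\delta_m=2/\eta-y(2km)$. For a small constant $\varsigma$ and large $\Lambda$, the gap $\delta_m$ falls by between $cg$ and $Kg$ in each round with $|x_m|\le\varsigma\sqrt g$.

Within a round, $y$ varies by $O(\bar\zeta+x_m^2)$. Since $k$ is odd, iterating the equation for $x$ gives (2) with $\kappa_m=0$ and with $\bar\zeta$ in place of $\omega$. Apply Lemma 9 with $\tau=\lceil g^{-1/2}\rceil$, stopping as in §B.2. For large $\Lambda$ it gives
$$|x_m|\le K\bar\zeta=K\sqrt g/\Lambda\le\varsigma\sqrt g$$
until $\delta_m\le-1/\tau$.

This takes $O(1/g)=o(1/\gamma)$ rounds. Meanwhile the iterates stay within $o(1)$ of the segment $P([0,T_0])\subset\mathcal U$, so the run has not ended. At that moment $\lambda_{\max}\ge y\ge2/\eta+\sqrt\gamma/2$. ∎

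## Appendix E. Proof of Theorem 7

Besides the inequalities of Markov, Paley–Zygmund and Azuma, we use three standard results.

- **Hoeffding (1963).** The mean of $b$ draws without replacement from numbers in $[-K,K]$ differs from the population mean by more than $x$ with probability at most $2e^{-bx^2/(2K^2)}$.
- **Hájek (1960).** For uniformly bounded populations with variance bounded below, the standardized mean of a uniformly random half converges to a standard normal variable as the population grows.
- **Burkholder (1973).** A sum of $i$ martingale differences, each of $L^{2j}$ norm at most $x$, has $L^{2j}$ norm $O_j(x\sqrt i)$.

### E.1 The Noise Level

Each batch is marginally uniform. By Hoeffding's inequality, at each point, every derivative of $\ell_t$ of order at most three has $2j$-th moment $O_j(b^{-j})$. For $2j>d$, the Sobolev embedding $W^{3,2j}(\Omega)\subset C^2(\overline\Omega)$ gives
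$$\mathbb E\|\ell_t\|_{C^2(\Omega)}^{2j}=O_j(b^{-j}).\tag{10}$$
Let $\iota'>0$ be small in terms of $a$ and $\iota$. The run has $O(1/\gamma)$ steps. By Markov's inequality with large $j$, the value $\nu=\gamma^{-\iota'}b^{-1/2}$ is a valid bound with probability tending to one. Corollary 3(1) now gives the crossing in part 1, and Corollary 3(2) gives part 3.

### E.2 Shuffle Once With Even $k$

There are only $k$ distinct batches. By (10), $\nu=A_1b^{-1/2}$ is a valid bound with probability at least $1-\varepsilon/2$ if $A_1$ is large.

At a fixed $p\in\Gamma$, the number $\chi(p)$ is the mean of the centered values $\langle u(p),\nabla f(p,z)\rangle$ over a uniformly random half of $D$. Its variance is $\sigma^2(p)/(n-1)$, and it is asymptotically normal by Hájek's theorem.

Fix $p\in\mathcal K$. For small $s>0$, we eventually have $|\chi(p)|\ge2s\nu$ with probability at least $1-\varepsilon/2$. Since $\chi$ is $K\nu$-Lipschitz, the order is then $s$-resonant if $\mathcal U$ has small diameter. For $0<a<2$ we have $\nu\to0$ and $\nu/\gamma\to\infty$. Corollary 3(3) gives the gap in part 1.

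### E.3 Random Reshuffling

Condition on the history before a round $m<N$. The numbers $\langle u,\nabla\ell_t\rangle(q_m)$ in one epoch have mean zero, variance $(k-1)\sigma^2/(n-1)$, and pairwise covariance $-\sigma^2/(n-1)$. Their alternating sum therefore has variance at least
$$\frac{(k^2-1)\sigma_0^2}{n-1}\ge\frac{\sigma_0^2}b .$$
The two epochs of the round are independent. For $m\ge N$, define $\kappa_m=\pm\sigma_0b^{-1/2}$ with independent fair signs. Then $W$ is a martingale. Its increments have conditional variance at least $\sigma_0^2/b$ and conditional $2j$-th moments $O_j(b^{-j})$.

**Upper bound.** By Burkholder's inequality and a union bound over $O(\gamma^{-2})$ pairs of times, with probability tending to one,
$$R(\tau)\le\gamma^{-\iota'}\sqrt{\tau/b}\qquad\text{for all }\tau.\tag{11}$$
If $a>3/2$, this is $o(\sqrt\gamma)$ at $\tau=\lceil\gamma^{-1/2}\rceil$, and $\nu=o(\sqrt\gamma)$ as well. By Theorem 2(1), the run crosses the edge.

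**Lower bound.** Let $a<3/2$. With $\nu$ as in §E.1, put
$$\tau_0=\lceil\gamma^{-\iota'}b\epsilon^2\rceil,\qquad\tau=\tau_0\lceil\gamma^{-\iota'}\rceil .$$
Both tend to infinity. Cut each window $I_j$ into blocks of length $\tau_0$. The empirical variance of $W$ on a block is
$$S=\frac1{2\tau_0^2}\sum_{m,m'\in\text{block}}(W_m-W_{m'})^2 .$$
Conditionally on the history before the block, $\mathbb ES\ge\sigma_0^2\tau_0/(8b)$ and $\mathbb ES^2\le K(\tau_0/b)^2$. By the Paley–Zygmund inequality, $S\ge\sigma_0^2\tau_0/(16b)$ with conditional probability at least a constant $c_2>0$.

By Azuma's inequality, at least a fraction $c_2/2$ of the blocks in a window satisfy this bound, except with probability $\exp(-c\gamma^{-\iota'})$. The empirical variance on a window is at least the average of the variances on its blocks. A union bound over the windows gives, with probability tending to one,
$$V(\tau)^2\ge c\,\tau_0/b\ge c\,\gamma^{-\iota'}\epsilon^2\ge C_0^2\epsilon^2 .$$
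By (11),
$$\tau\big(R(\tau)+\epsilon\big)\le K\gamma^{-4\iota'}b\epsilon^3\le K\gamma^{-7\iota'}\big(b\gamma^{3/2}+b^{-1/2}\big)\to0 .$$
Theorem 2(2) therefore gives a gap
$$\frac1{8\tau}\ge c\,\gamma^{4\iota'}\min\{1,(b\gamma)^{-1}\}.$$
Taking $4\iota'<\iota$ proves part 2.

Finally, if $a>1$, then $\nu=o(\sqrt\gamma)$ and $\tau\to\infty$ in both §E.2 and §E.3. By Proposition 4, these runs last until time $T$. ∎
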